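# A Short Proof of Asymptotic Normality for Mixed Time Series Quasi-Likelihood Models with Logit and Log Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint analysis of viral load and mortality calls for a time series model with one bounded and one count component. Wu, Sundararajan, Haddad, Piancastelli and Barreto-Souza (2026) introduced the mixed-valued time series quasi-likelihood (`MixTSQL`) model for this purpose. Their main theorem gives the asymptotic normality of the quasi-maximum likelihood estimator under the logit and log links, with variance functions $\mu(1-\mu)$ and $\mu$. We give a short proof of this theorem. Because both variance functions are Lipschitz, the first-order condition for a maximum bounds its own linearization error. A single inequality then yields the existence of a root of the score, its rate and its linear expansion, with no prior proof of consistency and no uniform convergence. We use only stationarity and ergodicity, an interior true parameter, finite and nonsingular second-moment matrices of the regressors, and finiteness of the expected Hessian that appears in the original statement.

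## 1 Introduction

Epidemic surveillance produces time series of different types. Viral load can be recorded on a bounded scale, whereas deaths are counts. Wu et al. (2026) model such a pair through its conditional means and variances, following the quasi-likelihood approach of Wedderburn (1974). Their confidence intervals and Granger causality test rest on their Theorem 3.9, which states that the quasi-maximum likelihood estimator (QMLE) is asymptotically normal for the bounded and count specification with logit and log links.

In this paper, we aim to prove that theorem as directly as possible. The original argument, as outlined in Section 3.2 of Wu et al. (2026), has three stages. A general consistency theorem is proved under domination and identification conditions. These conditions are then checked from moment assumptions. Finally, the score is expanded in the manner of Amemiya (1985, Theorem 4.1.3), which requires control of the Hessian near the true parameter.

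Shorter routes are known for concave criteria. Fahrmeir and Kaufmann (1985) treat generalized linear models by controlling the information matrix on shrinking neighborhoods. Hjort and Pollard (1993) obtain consistency and normality together from a pointwise quadratic expansion, a lemma that makes the convergence of convex functions uniform, and a lemma that compares minimizers. The closest results to ours are deterministic. Bach (2010, Propositions 1 and 2) derives exponential Taylor bounds from a condition on the third derivative, and uses them to locate the optimum and compare it with a Newton step. Kuchibhotla (2018, Corollary 3.1) bounds ratios of Hessians over a ball and applies the Banach fixed point theorem. Each of these routes controls an approximation throughout a neighborhood and then shows that the estimator lies in it.

Our contributions are the following.

- We prove the theorem from an estimate made at one point, the maximizer over a fixed ball. There, the linearization error of the score is at most the estimation error times a small coefficient, so it can be absorbed into the linear term. The deterministic step needs only the mean value theorem, a first-order condition and concavity. The probabilistic step involves only quantities evaluated at the true parameter.

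- The proof does not use the identifiability assumption B2 or the moment assumption B3 of Wu et al. (2026). Like the original statement, it requires the expected Hessian in the limiting covariance to be finite.

The ingredients have precedents. The Lipschitz property of the variance function is a form of Bach's (2010) self-concordance condition, and bounding a change in variance by a change in mean is a device used for logistic bandits by Abeille et al. (2021). Bach and Moulines (2013, Appendix E.1) and Bach (2014) bound the linearization error of a gradient by that of the function, in analyses of stochastic gradient methods. Our remainder bound is an elementary variant of theirs, and the conclusion of Proposition 2.3 is of the same type as the deterministic results above. What we add is the use of the first-order condition to make the remainder bound linear, which removes the separate localization argument.

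Section 2 gives the model and the results, and Section 3 concludes. The complete proof is in Sections S1 and S2 of the Supplementary Material at the end of the paper. Section S3 contains complements on the assumptions, which the proof does not use.

## 2 The Bounded and Count `MixTSQL` Model

### 2.1 Model specification

Let $Y_{1t}$ take values in the unit interval and let $Y_{2t}$ be a count. Write $\mathcal F_{t-1}$ for the $\sigma$-algebra generated by both series up to time $t-1$. Put $\widetilde Y_{jt}=T_j(Y_{jt})$ for measurable real-valued transformations $T_j$. The standard choices are $T_1(y)=\log\{y/(1-y)\}$ and $T_2(y)=\log(1+y)$, but the proof allows any. The regressors are

$$
\begin{aligned}
X_{1t}&=(1,\widetilde Y_{1,t-1},\ldots,\widetilde Y_{1,t-r},\widetilde Y_{2,t-1},\ldots,\widetilde Y_{2,t-s})^\top,\\
X_{2t}&=(1,\widetilde Y_{2,t-1},\ldots,\widetilde Y_{2,t-p},\widetilde Y_{1,t-1},\ldots,\widetilde Y_{1,t-k})^\top .
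\end{aligned}
$$

We work with the specification that Wu et al. (2026) fix in and after their equation (12), and under which they state Assumption B3 and Theorem 3.9. Its inverse links and variance functions are

$$
h_1(v)=\frac{e^v}{1+e^v},\quad V_1(\mu)=\mu(1-\mu),\qquad h_2(v)=e^v,\quad V_2(\mu)=\mu .
$$

Both pairs $(h,V)=(h_j,V_j)$ satisfy

$$
h'=V(h)>0,\qquad |V(\mu)-V(\mu')|\le|\mu-\mu'|\quad\text{for }\mu,\mu'\text{ in the range of }h. \tag{1}
$$

**Definition 2.1** (Wu et al., 2026). The series follows the model with true parameter $\theta_0=(\theta_0^{(1)},\theta_0^{(2)})$ and dispersions $\phi_1,\phi_2>0$ if $Y_{1t}$ and $Y_{2t}$ are conditionally independent given $\mathcal F_{t-1}$ and, for $j=1,2$,

$$
E(Y_{jt}\mid\mathcal F_{t-1})=\mu_{jt}:=h_j(X_{jt}^\top\theta_0^{(j)}),\qquad
\operatorname{Var}(Y_{jt}\mid\mathcal F_{t-1})=\phi_jV_j(\mu_{jt}).
$$

Let $m=\max(p,k,r,s)$. Sums and maxima over the sample run over $m<t\le n$. Set $b_1(v)=\log(1+e^v)$ and $b_2(v)=e^v$, so that $b_j'=h_j$. Up to terms free of $\theta$, the quasi log-likelihood is

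$$
\widetilde Q(\theta)=\sum_{j=1}^2\frac{L_j(\theta^{(j)})}{\phi_j},\qquad
L_j(\vartheta)=\sum_t\{Y_{jt}X_{jt}^\top\vartheta-b_j(X_{jt}^\top\vartheta)\}. \tag{2}
$$

The QMLE $\widehat\theta$ is any measurable maximizer of $\widetilde Q$ over the parameter set $\Theta$.

### 2.2 Statistical guarantees

We keep the original labels for the assumptions. Wu et al. (2026, Remark 3.6) impose A2 throughout.

- **A2.** The process $\{(Y_{1t},Y_{2t})\}$ is strictly stationary and ergodic.
- **B1.** The set $\Theta=\Theta_1\times\Theta_2$ is compact and contains $\theta_0$ in its interior.
- **B4.** For $j=1,2$, the matrix $E(X_{jt}X_{jt}^\top)$ exists and is positive definite.

Their limiting covariance is defined through

$$
\Omega_1=\lim_{n\to\infty}E\{n^{-1}\nabla\widetilde Q(\theta_0)\nabla\widetilde Q(\theta_0)^\top\},\qquad
\Omega_2=\lim_{n\to\infty}E\{n^{-1}\nabla^2\widetilde Q(\theta_0)\}.
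$$

By (2) and stationarity, $\Omega_2$ exists exactly when the matrices

$$
J_j=E\{V_j(\mu_{jt})X_{jt}X_{jt}^\top\},\qquad j=1,2,
$$

are finite. In that case $\Omega_2=-\operatorname{diag}(J_1/\phi_1,J_2/\phi_2)$.

**Remark 2.2.** The existence of $\Omega_2$ is part of the original statement, whose covariance is otherwise undefined. The matrix $J_1$ is finite by B4, since $V_1\le1/4$. For the standard transformations, $J_2$ is finite if $E(Y_{2t}^2)<\infty$, as B3 requires, and $E(\widetilde Y_{1t}^4)<\infty$. This follows from $E(\mu_{2t}^2)\le E(Y_{2t}^2)$ and the Cauchy–Schwarz inequality. Section S3 shows that A2 and B1–B4 alone do not make $J_2$ finite, so we mention the requirement explicitly.

The next proposition is deterministic. Norms are Euclidean.

**Proposition 2.3.** *Let $(h,V)$ satisfy (1) and let $b'=h$. Given finitely many pairs $(x_t,y_t)\in\mathbb R^d\times\mathbb R$ and a point $\vartheta_0\in\mathbb R^d$, put*

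$$
L(\vartheta)=\sum_t\{y_tx_t^\top\vartheta-b(x_t^\top\vartheta)\},\qquad \mu_t=h(x_t^\top\vartheta_0),
$$

$$
S=\sum_t(y_t-\mu_t)x_t,\qquad H=\sum_tV(\mu_t)x_tx_t^\top,\qquad M=\max_t\|x_t\| .
$$

*Let $\lambda$ be the smallest eigenvalue of $H$, let $\rho>0$, and suppose that*

$$
2\|S\|\max(M,1/\rho)<\lambda. \tag{3}
$$

*Then $L$ has a unique maximizer $\widehat\vartheta$ over $\mathbb R^d$. It satisfies $\|\widehat\vartheta-\vartheta_0\|<\rho$ and*

$$
\|\widehat\vartheta-\vartheta_0-H^{-1}S\|\le\frac{2M\|S\|^2}{\lambda^2}. \tag{4}
$$

In the time series model, $\|S\|=O_p(\sqrt n)$, $M=o_p(\sqrt n)$ and $\lambda$ grows linearly in $n$. The bound in (4) is therefore $o_p(n^{-1/2})$, which leads to the main result.

**Theorem 2.4.** *Consider the model of Definition 2.1 under A2, B1 and B4, with $\Omega_2$ finite. Then $\Omega_1=-\Omega_2$ is positive definite and, as $n\to\infty$,*

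$$
\sqrt n(\widehat\theta-\theta_0)\xrightarrow{d}N(0,\Sigma),\qquad
\Sigma=\Omega_2^{-1}\Omega_1\Omega_2^{-1}=\operatorname{diag}(\phi_1J_1^{-1},\phi_2J_2^{-1}).
$$

*In particular, $\widehat\theta\xrightarrow{p}\theta_0$.*

**Remark 2.5.** This is Theorem 3.9 of Wu et al. (2026) with B2 and B3 omitted. Their route passes through a general consistency result, their Theorem 3.7, which needs an integrable envelope for the quasi-likelihood over all of $\Theta$. Section S3 gives an example in which no such envelope exists although A2 and B1–B4 hold. Theorem 2.4 covers that example.

## 3 Concluding remarks

For the `MixTSQL` model with logit and log links, asymptotic normality under the conditions of Theorem 2.4 follows from one inequality, the ergodic theorem and the martingale central limit theorem. The links and variance functions enter only through (1). Compactness of $\Theta$ serves only to define the QMLE on every sample, since with probability tending to one it equals the unconstrained maximizer. The argument does rely on the canonical relation $h'=V(h)$, and we make no claim of normality for other links.

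## Supplementary Material

### S1 Proof of Proposition 2.3

Let $u$ maximize $L(\vartheta_0+u)$ over the ball $\|u\|\le\rho$. Put $z_t=x_t^\top u$ and $\Delta_t=h(x_t^\top\vartheta_0+z_t)-\mu_t$. At a maximum over a ball, the gradient vanishes or points along the outward normal. Hence

$$
\nabla L(\vartheta_0+u)=S-\sum_t\Delta_tx_t=\kappa u \tag{5}
$$

for some $\kappa\ge0$, with $\kappa=0$ if $\|u\|<\rho$.

Since $h$ is increasing and $h'=V(h)$, the mean value theorem gives $\Delta_t=V(\bar\mu_t)z_t$ for some $\bar\mu_t$ between $\mu_t$ and $\mu_t+\Delta_t$. By the Lipschitz property in (1),

$$
|\Delta_t-V(\mu_t)z_t|\le|\Delta_t||z_t|=\Delta_tz_t .
$$

Using (5) for both equalities below, we obtain

$$
\begin{aligned}
\|S-(H+\kappa I)u\|&=\Big\|\sum_t\{\Delta_t-V(\mu_t)z_t\}x_t\Big\|\\
&\le M\sum_t\Delta_tz_t=Mu^\top(S-\kappa u)\le M\|S\|\,\|u\|.
\end{aligned} \tag{6}
$$

By (6) and (3),

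$$
\lambda\|u\|\le\|(H+\kappa I)u\|\le\|S\|+\tfrac12\lambda\|u\|,
$$

so $\|u\|\le2\|S\|/\lambda<\rho$. Thus $\kappa=0$, and $\widehat\vartheta=\vartheta_0+u$ is a critical point of $L$. It is the unique global maximizer because $L$ is strictly concave: $b''>0$, and the $x_t$ span $\mathbb R^d$ since $\lambda>0$. Finally, (6) with $\kappa=0$ gives

$$
\|u-H^{-1}S\|\le M\|S\|\,\|u\|/\lambda\le2M\|S\|^2/\lambda^2. \qquad\square
$$

### S2 Proof of Theorem 2.4

We use two classical results for a strictly stationary and ergodic real sequence $\{\xi_t\}$.

- *Ergodic theorem.* If $E|\xi_t|<\infty$, then $n^{-1}\sum_t\xi_t\to E(\xi_t)$ almost surely.
- *Martingale central limit theorem* (Billingsley, 1961). If $E(\xi_t^2)<\infty$ and $E(\xi_t\mid\xi_{t-1},\xi_{t-2},\ldots)=0$, then $n^{-1/2}\sum_t\xi_t\xrightarrow{d}N(0,E(\xi_t^2))$.

Let $S_j,H_j,M_j,\lambda_j$ be the quantities of Proposition 2.3 for the data $(X_{jt},Y_{jt})$ at $\vartheta_0=\theta_0^{(j)}$.

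*The Hessian.* If $a^\top J_ja=0$, then $a^\top X_{jt}=0$ almost surely because $V_j(\mu_{jt})>0$, and B4 gives $a=0$. So $J_j$ is positive definite. By the ergodic theorem, $H_j/n\to J_j$ and $\lambda_j/n\to\lambda_{\min}(J_j)>0$ almost surely.

*The score.* Write $\nabla\widetilde Q(\theta_0)=\sum_tU_t$, where $U_t$ stacks the two vectors $\phi_j^{-1}(Y_{jt}-\mu_{jt})X_{jt}$. Conditioning on $\mathcal F_{t-1}$ and using Definition 2.1 shows that $\{U_t\}$ is a square-integrable martingale difference sequence with

$$
E(U_tU_t^\top)=\operatorname{diag}(J_1/\phi_1,J_2/\phi_2)=-\Omega_2 .
$$

The off-diagonal blocks vanish by conditional independence. Martingale differences are uncorrelated, so $\Omega_1=-\Omega_2$. The sequence $\{U_t\}$ is stationary and ergodic by A2. The central limit theorem for each $a^\top U_t$ and the Cramér–Wold device give

$$
n^{-1/2}\nabla\widetilde Q(\theta_0)=n^{-1/2}\begin{pmatrix}S_1/\phi_1\\ S_2/\phi_2\end{pmatrix}\xrightarrow{d}N(0,\Omega_1). \tag{7}
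$$

In particular, $\|S_j\|=O_p(\sqrt n)$.

*The regressors.* For every $\varepsilon>0$, stationarity and B4 give

$$
\Pr(M_j>\varepsilon\sqrt n)\le n\Pr(\|X_{jt}\|>\varepsilon\sqrt n)
\le\varepsilon^{-2}E\big(\|X_{jt}\|^2\mathbf 1\{\|X_{jt}\|>\varepsilon\sqrt n\}\big)\to0 .
$$

Thus $M_j=o_p(\sqrt n)$.

*Conclusion.* By B1, choose $\rho>0$ such that each $\Theta_j$ contains the ball of radius $\rho$ about $\theta_0^{(j)}$. The three estimates above show that (3) holds for both components with probability tending to one. On that event, the unique global maximizer of $L_j$ lies in $\Theta_j$, and by (2) it equals $\widehat\theta^{(j)}$. Then (4) gives $\widehat\theta^{(j)}-\theta_0^{(j)}=H_j^{-1}S_j+o_p(n^{-1/2})$. Since $nH_j^{-1}\to J_j^{-1}$,

$$
\sqrt n(\widehat\theta-\theta_0)=\Omega_1^{-1}n^{-1/2}\nabla\widetilde Q(\theta_0)+o_p(1).
$$

By (7) and Slutsky's lemma, the limit is $N(0,\Omega_1^{-1})$, and $\Omega_1^{-1}=\Omega_2^{-1}\Omega_1\Omega_2^{-1}$. $\square$

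### S3 Complements on the assumptions

Assumption B2 of Wu et al. (2026) says that the linear predictors identify the parameter, which follows from B4. Assumption B3 requires certain polynomial moments of current and lagged counts, so it holds whenever $Y_{2t}$ has moments of all orders. Both examples below use $p=k=r=s=1$, the standard transformations and $\Theta=[-1,1]^6$.

**General consistency.** Let $f_t(\theta)$ be the contribution of time $t$ to the quasi log-likelihood, for general links and variance functions. It is continuous in $\theta$. Theorem 3.7 of Wu et al. (2026) asserts consistency under A2, B1 and two further conditions: $E\sup_\Theta|f_t|<\infty$ (C1), and $Ef_t$ is uniquely maximized at $\theta_0$ (C2).

For completeness, we recall the classical argument of Wald (1949). Let $K=\{\theta\in\Theta:\|\theta-\theta_0\|\ge\varepsilon\}$. By C1, C2 and dominated convergence, each point of $K$ has a neighborhood $N$ in $\Theta$ with $E\sup_Nf_t<Ef_t(\theta_0)$. Finitely many of these neighborhoods cover $K$. The ergodic theorem then shows that, almost surely, $\sup_K\widetilde Q<\widetilde Q(\theta_0)$ for all large $n$. Hence $\widehat\theta\notin K$ eventually.

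**Condition C1 can fail under B1–B4.** Let $\{Y_{1t}\}$ and $\{Y_{2t}\}$ be independent i.i.d. sequences, uniform on $(0,1)$ and Poisson with mean one, respectively. The model holds with $\theta_0=0$, $\phi_1=1/3$ and $\phi_2=1$. Assumptions A2 and B1–B4 are satisfied, and $\Omega_2$ is finite.

Now set the coefficient of $\widetilde Y_{1,t-1}$ in the count equation to one and all other coefficients to zero. Then $f_t(\theta)$ is the sum of an integrable variable and $-Y_{1,t-1}/(1-Y_{1,t-1})$, which has mean $-\infty$. So C1 fails. With the logit transformation, the passage from B1–B3 to C1 in Proposition 3.8 of Wu et al. (2026) therefore needs a further restriction. Theorem 2.4 is unaffected.

**The matrix $\Omega_2$ can fail to exist under B1–B4.** Let $\{Y_{2t}\}$ be the Markov chain that moves from $y$ to a Poisson variable with mean $\sqrt{1+y}$. This corresponds to $\theta_0^{(2)}=(0,1/2,0)$ and $\phi_2=1$. All transition probabilities are positive, and for some constant $C$,

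$$
E(e^{Y_{2t}}\mid Y_{2,t-1}=y)=e^{(e-1)\sqrt{1+y}}\le\tfrac12e^y+C .
$$

By Foster's drift criterion, the chain has a stationary ergodic version, whose marginal law $\pi$ is positive everywhere and satisfies $\sum_y\pi(y)e^y\le2C$. We take this version, so B3 holds.

The function $w(y)=E(\sqrt{1+Y_{2t}}\mid Y_{2,t-1}=y)$ tends to infinity. Choose distinct states $y_1,y_2,\ldots$ with $w(y_i)\ge2^i$, and define

$$
a(y)=\Big(4+\sum_{i\ge1}\frac{\mathbf 1\{y=y_i\}}{2^i\pi(y_i)}\Big)^{1/2},\qquad
c(y)=\frac1{2\tanh^2\{a(y)/2\}}\in\Big(\frac12,1\Big).
$$

Then $E_\pi(a^2)=5$ and $E_\pi(a^2w)=\infty$. Using i.i.d. randomization independent of the chain, let $\widetilde Y_{1t}$ equal $\pm a(Y_{2,t-1})$ with probability $c(Y_{2,t-1})/2$ each, and zero otherwise.

Given the past, $Y_{1t}=\{1+\tanh(\widetilde Y_{1t}/2)\}/2$ is independent of $Y_{2t}$ and has mean $1/2$ and variance $1/8$. The pair is stationary and ergodic, and it follows the model with $\theta_0^{(1)}=0$ and $\phi_1=1/2$. The variable $\widetilde Y_{1t}$ has a positive finite second moment and is orthogonal to $1$ and to the nonconstant variable $\widetilde Y_{2t}$. Hence B4 holds, and so do B1–B3. However,

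$$
E(\mu_{2t}\widetilde Y_{1,t-1}^2)=E_\pi(w\,c\,a^2)=\infty ,
$$

so $J_2$ is not finite. The existence of $\Omega_2$ must therefore be read as a hypothesis of the original theorem, as it is in Theorem 2.4.
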